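# Closure and Communication in Dynamic Belief Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk-neutral expert learns privately, over finitely many dates, about an outcome with finitely many values. At each date he is asked for finitely many expectations involving the outcome and his own later answers. When can such a questionnaire be made strictly truthful, and what else must he be asked when it cannot? For real-analytic questions, we show that it can be run on its own if and only if it is closed under differentiation with respect to the answers. More generally, consider deterministic protocols with finite-dimensional messages, continuous payoffs, and best responses that are unique on a dense open set. The least dimension of each message is the rank of the closure at that date, and one explicit protocol attains all these ranks whenever they are finite. A rank can be infinite even if a single number is wanted at the outset. With publicly drawn options, by contrast, every smooth questionnaire can be elicited at the cost of one exercise decision per date.

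**Keywords:** Scoring rule; Dynamic information; Message space.

## 1 Introduction

Chambers and Lambert (2021) prove that one public outcome suffices to elicit everything an expert believes about that outcome and about his own future learning. Their general protocols ask him, at every date, for a belief about his next belief about his next belief, and so on. An elicitor usually wants far less. An investor who must decide whether to wait may want the expert's running forecast, and one number that says how much he expects it to move.

In the static theory, such a request raises no difficulty, because any expectation can be elicited by asking for it and applying a quadratic score. The same would be true over time if the expert's signals were public. When they are private, each answer also settles the bets he placed earlier on that answer, and he has a reason to shade it. This paper determines how much he must report for that reason to disappear.

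We study *questionnaires*. At each date, the expert is asked for the expectations of finitely many functions of the outcome and of his later answers. Differentiate an earlier question with respect to today's answer, and fix the answers up to today at arbitrary values. What remains is a function of the future, and its expectation is a new question for today. The original questions and these *follow-up questions* make up the *closure* of the questionnaire. Its dimension at date $t$ is the *rank* $r_t$.

Theorem 1 shows that, for smooth questions, asking for the closure is enough. The payoff is given by an explicit recursion and requires no randomization.

Theorem 2, the main result, is the converse for real-analytic questions. It covers deterministic protocols with continuous payoffs whose best responses are unique on a dense open set of beliefs. If such a protocol elicits the questionnaire with finite-dimensional messages, then its date-$t$ message has dimension at least $r_t$. Moreover, that message generically reveals the answer to every follow-up question, whether or not the designer intended it. The two theorems together characterize the analytic questionnaires that can be run on their own, for every finite horizon.

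Similar questions can have very different ranks. For a binary outcome, eliciting the expected square of a forecast revision requires nothing beyond the forecasts. The expected cube requires one more number at the date before the revision. For the expected absolute revision, no finite-dimensional protocol of the above kind exists.

Theorem 3 shows that the obstruction is specific to deterministic protocols. If the elicitor may draw an option in public at each date, then any smooth questionnaire can be elicited by adding one exercise decision per date.

Section 2 presents an example. Section 3 gives the model and the first two theorems, and Section 4 treats public draws. Proofs are in the Appendix.

### Related Literature

The model is that of Chambers and Lambert (2021), whose results we cite by the numbering of the April 2017 version. They prove existence and an approximate uniqueness theorem, give formulas for special environments, and show that payoffs that separate across stages fail. They do not characterize the statistics that can be elicited on their own, or the least communication needed. Li and Libgober (2023) ask when a single terminal report suffices to motivate learning, a different objective.

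The static theory of eliciting statistics goes back to Savage (1971), Osband (1985), and Lambert, Pennock and Shoham (2008). Frongillo and Kash (2015, 2021) and Fissler and Ziegel (2016) study vector-valued reports and their dimension. The closest static result is that of Jia (2026), who shows that an identifiable and elicitable report that determines the $n$th central moment needs $n$ coordinates. There, the extra coordinates serve to elicit a nonlinear statistic at the same date. Here, every question is an expectation, and the extra coordinates are forced at *later* dates by the privacy of signals. Proving that a requirement at the first date passes through any number of intermediate dates is the specifically dynamic part of our argument. The dimension of message spaces is a classical measure of communication (Mount and Reiter, 1974), and incentives are known to raise communication requirements (Reichelstein and Reiter, 1988; Fadel and Segal, 2009).

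We borrow several ideas. Questionnaires are a form of the adapted functions of Hoover and Keisler (1984). The hedge in Theorem 1 is the first-order correction used in debiased estimation (Chernozhukov et al., 2018). Closure is reminiscent of Bellman closedness (Rowland et al., 2019). Lemma 1 is in the spirit of the rigidity of graphs with degenerate Hessian (Hartman and Nirenberg, 1959). Theorem 3 combines the random prices of Becker, DeGroot and Marschak (1964) with the Fourier representation of smooth functions by hinges (Barron, 1993; Breiman, 1993).

## 2 A Simple Example

An elicitor (she) consults an expert (he) at dates $0,1,2$ about an outcome $X\in\{0,1\}$. Let $P_t$ be his probability at date $t$ that $X=1$. She wants $P_1$, $P_2$, and his date-0 expectation of $f(P_1,P_2)$. Write $Q(a,x)=2ax-a^2$ for the quadratic score.

Suppose she scores the date-0 report $m$ against $f(a,P_2)$, where $a$ is the date-1 report. Even if $P_2$ were verifiable, raising $a$ would change this score at the expected rate $2m\,\mathbf E_1[\partial_a f(a,P_2)]$. A quadratic score on $a$ cannot offset this, because it makes a small lie costless to first order.

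For $f=(P_2-P_1)^2$, the rate vanishes at the truth. For $f=(P_2-P_1)^3$, it equals $-6m\operatorname{Var}_1(P_2)$. The elicitor can cancel it with an opposite bet, provided she knows the variance. So she also asks, at date 1, for a report $b$ of $\mathbf E_1[P_2^2]$. Let $c$ be the report of $P_2$, with $a,b,c\in[0,1]$ and $m\in[-1,1]$. She pays

$$g(c)+g'(c)(X-c)+7\,Q(c,X),$$

where

$$g(q)=Q\big(m,(q-a)^3\big)-6m(b-a^2)(q-a)+16\,\big[Q(a,q)+Q(b,q^2)\big].$$

Since $g''\ge-12$, a lie at date 2 costs at least $(P_2-c)^2$, and the truth yields $g(P_2)+7P_2^2$. At date 1, put $u=P_1-a$ and $v=\mathbf E_1[P_2^2]-b$. The gain over the truth is

$$2m\big[3uv-(2P_1+4a)u^2\big]-16(u^2+v^2)\le-(u^2+v^2).$$

At date 0, the expected payoff is $Q(m,\mathbf E_0[(P_2-P_1)^3])$ plus terms free of $m$. Truth is therefore the unique best response at every date.

One might hope to do better in general. Only one sensitivity, the one at the true $P_1$, has to be cancelled, so one follow-up question might always suffice. But the score of that question depends on $a$ as well, which creates a new sensitivity. Theorem 2 shows that no regular deterministic design, in the sense defined below, escapes this regress.

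## 3 Main Results

### 3.1 Model

There are dates $t=0,\dots,T$. An outcome $X$, in a finite set $\mathcal X$ with at least two elements, becomes public at date $T+1$. Let $\mathcal S_{T+1}=\mathcal X$ and $\mathcal S_t=\Delta(\mathcal S_{t+1})$, with the weak-* topology. At date $t$, the expert privately holds a belief $p_t\in\mathcal S_t$, from which $p_{t+1}$ is drawn, with $p_{T+1}=X$. We write $\mathbf E^p$ for expectation given the current belief $p$.

A *protocol* consists of compact metric message spaces $M_0,\dots,M_T$ and a continuous payoff $\Pi(m_0,\dots,m_T,x)$. Randomization that is kept secret is treated by averaging the payoff. The expert is risk neutral. His value after a history $h$ of messages is given by $V_{T+1}=\Pi$ and

$$V_t(h,p)=\max_{m\in M_t}\int V_{t+1}(h,m,q)\,p(\mathrm dq).$$

These functions are continuous, and convex in $p$. A message is *optimal* if it attains the maximum.

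**Definition 1** *A protocol is* strict *if the optimal message is always unique. It is* regular *if, after every history, the optimal message is unique on a dense open set of beliefs.*

Regularity allows the ties that arise with options and finite menus.

A *questionnaire* is a list of statistics $Z_t:\mathcal S_t\to\mathbb R^{d_t}$, $d_t\ge0$, defined backward by

$$Z_t(p)=\mathbf E^p[f_t(\zeta_t)],\qquad \zeta_t=(Z_{t+1},\dots,Z_T,X),$$

where $Z_u$ stands for $Z_u(p_u)$. Let $A_t=Z_t(\mathcal S_t)$, and $A_{s,t}=A_{s+1}\times\dots\times A_t$. The questionnaire is *smooth* (*analytic*) if each $f_t(\cdot,x)$ is infinitely differentiable (real analytic) on a neighborhood of $A_{t,T}$. We drop redundant questions, so that the compact convex set $A_t$ has nonempty interior.

**Definition 2** *A protocol* elicits *the questionnaire if, at every date $t$ and after every history, no message is optimal for two beliefs with different values of $Z_t$.*

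### 3.2 Closure and Hedged Protocols

For $s<t$ and $a\in A_{s,t}$, define the matrix of follow-up questions

$$F_{s,t}(a;p)=\mathbf E^p\big[\partial_{z_t}f_s(a,\zeta_t)\big],\qquad p\in\mathcal S_t .$$

**Definition 3** *The* closure *at date $t$ is the space $W_t$ of functions on $\mathcal S_t$ spanned by the constants, the coordinates of $Z_t$, and the entries of all the $F_{s,t}(a;\cdot)$. The* rank *is $r_t=\dim W_t-1$, possibly infinite. The questionnaire is* closed *if $r_t=d_t$ for all $t$.*

Write $p\sim_t p'$ if every function in $W_t$ takes the same value at $p$ and $p'$. Collect the answers in

$$Y_t(p)=\big(Z_t(p),(F_{s,t}(\cdot\,;p))_{s<t}\big)=\mathbf E^p[\varphi_t(\zeta_t)],$$

where $\varphi_t(\zeta)=\big(f_t(\zeta),(\partial_{z_t}f_s(\cdot,\zeta))_{s<t}\big)$. We view $Y_t(p)$ as a point of a Hilbert space specified in Appendix A.2.

The *Hedged Protocol* has message spaces $M_t=Y_t(\mathcal S_t)$ and weights $\lambda_t>0$. It keeps track of an outstanding bet $g_t(z_t,\dots,z_T,x)$, starting from $g_0=0$. Suppose the expert sends $\hat y=Y_t(\hat p)$, with first component $\hat z$. The bet becomes

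$$g_{t+1}(\zeta)=g_t(\hat z,\zeta)+\delta\cdot\big(f_t(\zeta)-\hat z\big)+\lambda_t\big(2\langle\hat y,\varphi_t(\zeta)\rangle-\|\hat y\|^2\big),\tag{1}$$

where $\delta=\mathbf E^{\hat p}[\nabla_{z_t}g_t(\hat z,\zeta_t)]$. The three terms settle the old bet, hedge its sensitivity to the answer, and score the new message. The hedge $\delta$ depends on $\hat p$ only through $\hat y$. The final payoff is $g_{T+1}(X)$.

### 3.3 Existence

**Theorem 1** *For every smooth questionnaire, there are weights for which the Hedged Protocol is strict. After every history, the optimal message is $Y_t(p)$, and sending $\hat y$ instead costs at least $\|\hat y-Y_t(p)\|^2$. The set $M_t$ is convex and has affine dimension $r_t$.*

In particular, this protocol learns the $\sim_t$-class of the belief and nothing more.

### 3.4 Necessity

A set is *residual* if it contains a countable intersection of dense open sets. The spaces below are compact, so residual sets are dense.

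**Theorem 2** *Let a regular protocol elicit an analytic questionnaire. Fix $t$, and suppose that $M_0,\dots,M_{t-1}$ are subsets of Euclidean spaces.*

1. *If $M_t\subset\mathbb R^k$, then $k\ge r_t$. Moreover, for a residual set of $(p_0,\dots,p_t)$, and any successively optimal messages $m_0,\dots,m_t$, the message $m_t$ is optimal after that history only for beliefs $p'\sim_t p_t$.*

2. *If the protocol is strict and $M_t$ is arbitrary, then the following holds after the messages of a dense set of $(p_0,\dots,p_{t-1})$. Let $\Sigma\subset\mathcal S_{t+1}$ be any finite set such that $Z_t(\Delta(\Sigma))$ has nonempty interior. For a residual set of $p\in\Delta(\Sigma)$, every $p'\in\Delta(\Sigma)$ that sends the same message as $p$ satisfies $p'\sim_t p$.*

**Corollary 1** *Consider an analytic questionnaire.*

1. *There is a protocol with $M_t=A_t$ in which $Z_t(p)$ is always the unique optimal message if and only if the questionnaire is closed.*

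2. *There is a regular protocol with Euclidean messages that elicits it if and only if all ranks are finite. The least dimensions are then $r_0,\dots,r_T$, and they are attained simultaneously.*

The corollary is immediate, since $Y_t$ is an affine function of $Z_t$ when $r_t=d_t$.

The proof of Theorem 2 rests on two ideas. First, a message of dimension $k$ leaves the value function flat in all but $k$ directions at each belief. A convex function cannot turn these flat directions as one moves between the level sets of an elicited expectation along a suitable path. Hence a sensitivity that must be revealed at one value of the answer must be revealed at nearby values, too.

Second, if a finite-dimensional message reveals an expectation, the expert can take a small long or short position in the underlying claim by changing that message. Both positions must leave him with a legitimate value function at the next date. This is how a question constrains dates at which the elicitor has no further interest in it.

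### 3.5 Discussion

**A Single Question.** Let $X\in\{0,1\}$ and $P_t=\mathbf E^{p_t}[X]$. A *forecast questionnaire* asks for $P_t$ at dates $1,\dots,T$, and for the expectation of one function $f(P_1,\dots,P_T,X)$ at date 0. The lower bound survives if the elicitor gives up the forecasts.

**Corollary 2** *Consider an analytic forecast questionnaire, and a regular protocol with $M_t\subset\mathbb R^{k_t}$ for all $t$ that elicits only its date-0 question. Then $k_t\ge r_t$ at every date at which $r_t\ge2$.*

**Examples.** All functions in these examples are analytic, and the first three are forecast questionnaires.

(a) *Measures of information.* Let $T=2$, $f(a,q)\ge0$ and $f(a,a)=0$. Then $r_1=1$ if and only if $f(a,q)=H(q)-\ell_a(q)$ for some $H$ and some affine functions $\ell_a$. The two conditions on $f$ say that $\ell_a$ supports $H$ at $a$. So the measures of revision that need no follow-up are exactly the Bregman divergences, which Frankel and Kamenica (2019) single out on other grounds.

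(b) *Size of revisions.* Let $f=\sum_{t=1}^{T-1}\phi(P_{t+1}-P_t)$. For $1\le t<T$, the closure is spanned by $1$, $P_t$ and the functions $\mathbf E^p[\phi'(P_{t+1}-a)]$, $a\in[0,1]$. For $\phi(u)=u^n$ with $n\ge2$, this gives $r_t=n-1$. A finite-dimensional span of translates contains their derivatives, so $r_t$ is finite if and only if $\phi$ solves a linear differential equation with constant coefficients.

For $\phi(u)=e^{-u^2}$, the follow-up questions determine the entire law of $P_{t+1}$, by analytic continuation and the Fourier transform. Take $T=2$ and a strict protocol for this questionnaire with a Euclidean first message. By Theorem 2(2), after a dense set of initial beliefs, the second message generically reveals the whole distribution of $P_2$ among those on any given finite grid.

(c) *Risk in total movement.* Let $f=R^2$, where $R=\sum_{t=1}^T(P_{t+1}-P_t)^2$ and $P_{T+1}=X$. Given $p_{t+1}$, the expected movement after date $t+1$ is $P_{t+1}(1-P_{t+1})$. It follows that the conditional expectation of $\partial_{z_t}f$ is quadratic in $P_{t+1}$, with leading coefficient $-4(1-2a_t)$. So $r_t=2$ for $1\le t<T$, however long the horizon.

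(d) *Separable questions.* If each $f_s$ is a sum of terms that involve one date each, the follow-up questions are constant and the questionnaire is closed. For instance, expected suspense in the sense of Ely, Frankel and Kamenica (2015) can be elicited by asking for $P_t$ and $\mathbf E^{p_t}[P_{t+1}^2]$ at each later date. Their expected surprise falls under (b).

**Nonsmooth Questions.** Let $\mathcal V_t$ be the set of date-$t$ value functions of decision problems that run from $t$ to $T$, with compact action sets and a continuous payoff. Lemma 3 of Chambers and Lambert rests on the fact that differences of such functions are dense among continuous functions. The differences themselves have an exact meaning.

**Proposition 1**

1. *Let $\psi$ be a bounded Borel function on $\mathcal S_1$. The expectation $\int\psi\,\mathrm dp_0$ can be elicited with a Euclidean date-0 message, unique on a dense open set, if and only if $\psi\in\mathcal V_1-\mathcal V_1$. Later messages are unrestricted.*

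2. *For $T=2$ and binary $X$, no regular protocol with Euclidean $M_0$ and $M_1$ elicits $\mathbf E^{p_0}|P_2-P_1|$.*

Value functions are continuous. So part 1 rules out, for instance, the probability that tomorrow's forecast will exceed one half.

**On the Assumptions.** Some condition like regularity is needed to give dimension a meaning, since a space-filling curve would otherwise reduce each message of the Hedged Protocol to one number. The lower bounds concern exact elicitation on the full domain of beliefs. They do not apply to approximate elicitation, or to an expert known to follow a parametric model.

## 4 Results for Public Draws

A *protocol with public draws* shows the expert a random variable just before each message. The draws are independent of one another, of his signals, and of the outcome. The payoff is a bounded measurable function of the draws, the messages, and the outcome.

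The elicitor can now replace the outstanding bet by a randomly drawn option, whose expected value equals that of the bet plus a rent. The rent does not depend on past messages, so it does not distort them. If the option is exercised, the claim delivered becomes part of the next outstanding bet.

**Theorem 3** *Consider a smooth questionnaire, and let $\tilde Z_t$ be any sublist of its date-$t$ questions. There is a protocol with public draws in which the expert announces a value of $\tilde Z_t$ at each date, and accepts or declines one offer at each date $t\ge1$. After every history and draw, announcing $\hat z$ costs him exactly $|\hat z-\tilde Z_t(p)|^2$ relative to the truth.*

The incentives for the answers are thus those of a quadratic score under public signals.

The offers cannot all be dropped for an analytic questionnaire that is not closed. Suppose the answers alone were strictly truthful after every draw, with payoffs continuous in the answers. Averaging over the draws would then contradict Corollary 1.

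The same contrast holds for the original problem of Chambers and Lambert, in which the first message may be of any size.

**Proposition 2**

1. *If the date-0 message of a strict protocol determines $p_0$, then no $M_t$ with $1\le t<T$ is a subset of a Euclidean space.*

2. *There is a protocol with public draws in which reporting $p_0$ truthfully is uniquely optimal and every later message is binary.*

## 5 Conclusion

For analytic questionnaires and regular deterministic protocols with finite-dimensional messages, the communication that private learning requires can be computed by differentiating the questions. The resulting closure is both what a protocol needs to ask and what it generically learns. Publicly drawn options reduce the extra communication to one binary decision per date. We have not determined the stakes these protocols require, or the trade-off between message size and accuracy when small distortions are tolerated.

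## References

Barron, A.R. (1993): "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Transactions on Information Theory*, 39, 930–945.

Becker, G.M., M.H. DeGroot and J. Marschak (1964): "Measuring Utility by a Single-Response Sequential Method," *Behavioral Science*, 9, 226–232.

Breiman, L. (1993): "Hinging Hyperplanes for Regression, Classification, and Function Approximation," *IEEE Transactions on Information Theory*, 39, 999–1013.

Chambers, C.P. and N.S. Lambert (2021): "Dynamic Belief Elicitation," *Econometrica*, 89, 375–414. Working paper version, April 2017.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal*, 21, C1–C68.

Ely, J., A. Frankel and E. Kamenica (2015): "Suspense and Surprise," *Journal of Political Economy*, 123, 215–260.

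Fadel, R. and I. Segal (2009): "The Communication Cost of Selfishness," *Journal of Economic Theory*, 144, 1895–1920.

Fissler, T. and J.F. Ziegel (2016): "Higher Order Elicitability and Osband's Principle," *Annals of Statistics*, 44, 1680–1707.

Frankel, A. and E. Kamenica (2019): "Quantifying Information and Uncertainty," *American Economic Review*, 109, 3650–3680.

Frongillo, R. and I.A. Kash (2015): "Vector-Valued Property Elicitation," *Conference on Learning Theory*.

—— (2021): "Elicitation Complexity of Statistical Properties," *Biometrika*, 108, 857–879.

Hartman, P. and L. Nirenberg (1959): "On Spherical Image Maps Whose Jacobians Do Not Change Sign," *American Journal of Mathematics*, 81, 901–920.

Hoover, D.N. and H.J. Keisler (1984): "Adapted Probability Distributions," *Transactions of the American Mathematical Society*, 286, 159–201.

Jia, J. (2026): "An Unbounded Gap Between Identification and Identifiable Elicitation: Central Moments," arXiv:2610.24009.

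Lambert, N.S., D.M. Pennock and Y. Shoham (2008): "Eliciting Properties of Probability Distributions," *ACM Conference on Electronic Commerce*.

Li, Y. and J. Libgober (2023): "Incentivizing Forecasters to Learn: Summarized vs. Unrestricted Advice," arXiv:2310.19147.

Mount, K. and S. Reiter (1974): "The Informational Size of Message Spaces," *Journal of Economic Theory*, 8, 161–192.

Osband, K. (1985): *Providing Incentives for Better Cost Forecasting*. Ph.D. thesis, University of California, Berkeley.

Reichelstein, S. and S. Reiter (1988): "Game Forms with Minimal Message Spaces," *Econometrica*, 56, 661–692.

Rowland, M., R. Dadashi, S. Kumar, R. Munos, M.G. Bellemare and W. Dabney (2019): "Statistics and Samples in Distributional Reinforcement Learning," *International Conference on Machine Learning*.

Savage, L.J. (1971): "Elicitation of Personal Probabilities and Expectations," *Journal of the American Statistical Association*, 66, 783–801.

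## A Proofs of Section 3

### A.1 Some Auxiliary Lemmas

Let $E$ be a Banach space, $\Omega\subset E$ a nonempty open convex set, and $V:\Omega\to\mathbb R$ continuous and convex. Define

$$K(p)=\{D:\ p\pm D\in\Omega,\ V(p+D)+V(p-D)=2V(p)\},\qquad N(p)=\bigcup_{\lambda>0}\lambda K(p).$$

The second difference of $V$ is nonnegative, even and convex in $D$. So $K(p)$ is symmetric and convex, and $N(p)$ is a linear subspace. If $D\in K(p)$, then $V$ is affine on $[p-D,p+D]$, which we call a *flat segment*.

**Lemma 1** *Suppose every $N(p)$ has codimension at most $k$. Let $L:E\to\mathbb R^d$ be a continuous linear surjection that vanishes on every $N(p)$. Let $W(a)$ be the space of $w\in E^*$ that vanish on $N(p)$ for all $p\in\Omega$ with $Lp=a$. Then there are a nonempty open set $O\subset L(\Omega)$, a point $p^*\in\Omega$, and a subgradient $\xi$ of $V$ at $p^*$, such that:*

1. *The space $W=\sum_{a\in O}W(a)$ has dimension at most $k$.*

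2. *For each $w\in W$ and all $b$ near $0$, $\xi+bw$ is a subgradient of $V$ at a point $p_b\in\Omega$, and $p_b\to p^*$ as $b\to0$.*

**Proof.** *Step 1: A transversal subspace.* Choose an open ball $\Omega'$ and $\ell_0>0$ such that $p+D\in\Omega$ whenever $p\in\Omega'$ and $\|D\|\le\ell_0$. Let $C_{j,n}$ be the set of $p\in\Omega'$ such that every $(j+1)$-dimensional subspace contains an element of $K(p)$ of norm $\ell_0/n$. It is closed in $\Omega'$, because finite-dimensional spheres are compact.

We claim that $p\in\bigcup_nC_{j,n}$ if and only if $\operatorname{codim}N(p)\le j$. The "only if" part is clear. For the converse, add the closed set $K(p)\cap\{\|D\|\le\ell_0\}$ to the unit ball of a finite-dimensional complement of $N(p)$. The sum is closed, convex, symmetric and absorbing, so it contains a ball around $0$ by Baire's theorem. The elements of $N(p)$ in that ball lie in $K(p)$. Since every $(j+1)$-dimensional subspace meets $N(p)$ nontrivially, the claim follows.

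Let $j$ be the least integer for which some $C_{j,n}$ contains an open ball $U$, and put $\ell=\ell_0/n$. By Baire's theorem, $j\le k$, and $U$ contains a point at which the codimension is exactly $j$. Translate this point to $0$, and write $E=S\oplus N_0$ with $N_0=N(0)$ and $\dim S=j$. If $j=0$, then $V$ is affine on $U$, $d=0$ and $W=\{0\}$, so the lemma is trivial. Assume $j\ge1$.

By compactness, we can shrink $U$ around $0$ so that no $K(p)$ with $p\in U$ contains an element of $S$ of norm $\ell$. For $e\notin S$, the space $S+\mathbb Re$ then contains an element of $K(p)$ outside $S$. Hence

$$N(p)+S=E\qquad\text{for all }p\in U.\tag{2}$$

*Step 2: A minimization problem.* Let $B\subset S\cap U$ be a closed ball of $S$ centered at $0$, with boundary $\partial B$ in $S$. Suppose $0=\sum_i\theta_iu_i$ is a convex combination of points of $\partial B$ with positive weights. Then $V(0)<\sum_i\theta_iV(u_i)$, for otherwise $u_1\in N_0\cap S$. By separation, some $y\in S^*$ satisfies $V(0)<\min_{\partial B}(V-y)$.

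The set of such $y$ is open. Choose in it a point $y_0$ at which the concave function $y\mapsto\min_B(V-y)$ is differentiable. Then $V-y_0$ has a unique minimizer $p^*$ on $B$, and it is interior.

The restriction of $L$ to $S$ is onto. By continuity, there are open balls $\mathcal Y\ni y_0$ and $O\ni Lp^*$, and $\eta>0$, with the following property. For $y\in\mathcal Y$, $a\in O$, and $D\in N_0$ with $\|D\|<\eta$, we have $B+D\subset U$, and the problem

$$\Phi(y,a,D)=\min\{V(u+D)-y(u):\ u\in B,\ Lu=a\}$$

is feasible and has only interior minimizers. The function $\Phi$ is concave in $y$ and jointly convex in $(a,D)$.

*Step 3: The form of $\Phi$.* Let $u$ be a minimizer and $e\in N_0$. By (2), there is $u'\in S$ with $e+u'\in N(u+D)$. Since $L$ vanishes on $e$ and on $e+u'$, we have $Lu'=0$. Using $u\pm\tau u'$ as feasible points gives, for small $\tau$,

$$\Phi(y,a,D+\tau e)+\Phi(y,a,D-\tau e)\le2\Phi(y,a,D).$$

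By convexity, equality holds. So $\Phi$ is locally affine along every line in $D$, hence affine in $D$.

Its slope does not depend on $a$. To see this, fix $y$ and $e$, and mollify the convex function $(a,\tau)\mapsto\Phi(y,a,\tau e)$ in $a$. The result is smooth, convex, and affine in $\tau$. Its Hessian is positive semidefinite with a zero $\tau\tau$ entry, so its $a\tau$ entries vanish. Letting the mollifier shrink, we obtain

$$\Phi(y,a,D)=\alpha(y,a)+\beta(y)D,$$

where $\beta(y)$ is a linear functional on $N_0$.

*Step 4: The flat directions.* Fix $e\in N_0$ with $\|e\|<\eta$. The function $\beta_e(y)=\beta(y)e$ is a difference of concave functions, hence locally Lipschitz. Fix $a\in O$. At almost every $y$, the concave function $\alpha(\cdot,a)$ is differentiable. At such $y$, the concave functions $\Phi(\cdot,a,\pm e)$ are also differentiable, because their sum is $2\alpha(\cdot,a)$.

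A minimizer is the negative of a supergradient in $y$. So the minimizers for $D=0$ and $D=\pm e$ are $u_0=-\nabla_y\alpha$ and $u_\pm=u_0\mp\nabla\beta_e(y)$. Adding the two minimal values yields

$$V(u_++e)+V(u_--e)=2V(u_0).$$

Thus $e-\nabla\beta_e(y)\in N(u_0)$, and $Lu_0=a$. Consequently, every $w\in W(a)$ satisfies

$$w(\nabla\beta_e(y))=w(e)\qquad\text{for almost every }y\in\mathcal Y.\tag{3}$$

By linearity, (3) holds for every $w\in W$. If $w$ vanishes on $S$, then (3) shows that it vanishes on $N_0$. Hence $\dim W\le j\le k$. Moreover, (3) says that the derivative of $\beta_e$ in the direction $w|_S$ equals $w(e)$ almost everywhere. Therefore, for small $b$,

$$\beta(y_0+b\,w|_S)=\beta(y_0)+b\,w|_{N_0}.\tag{4}$$

*Step 5: The subgradients.* Let $\xi(y)$ equal $y$ on $S$ and $\beta(y)$ on $N_0$. Let $p(y)$ minimize $V-y$ on $B$. As $y\to y_0$, $p(y)\to p^*$. So for $y$ near $y_0$, the point $p(y)$ is interior and $Lp(y)\in O$. For $u\in B$ with $Lu\in O$, and $D\in N_0$ with $\|D\|<\eta$,

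$$V(u+D)-\xi(y)(u+D)\ge\alpha(y,Lu)\ge V(p(y))-\xi(y)p(y).$$

Thus $p(y)$ is a local minimizer of $V-\xi(y)$ along every line through it, and so a global minimizer. The functional $\xi(y)$ is continuous because $V$ is locally bounded. Set $\xi=\xi(y_0)$ and $p_b=p(y_0+b\,w|_S)$, and apply (4). ■

We now return to protocols. Put $\mathcal V_{T+1}=\mathbb R^{\mathcal X}$. Each $\mathcal V_t$ is a convex cone that contains the constants, because decision problems can be scaled and played side by side. It contains every $V_t(h,\cdot)$. For $t\le T$, each $U\in\mathcal V_t$ is *supported* at each $p$ by some $v\in\mathcal V_{t+1}$, in the sense that $U(p')\ge\int v\,\mathrm dp'$ for all $p'$, with equality at $p$.

Say that $V\in\mathcal V_t$ *absorbs* a function $\psi$ if $V\pm\epsilon\psi\in\mathcal V_t$ for some $\epsilon>0$. The functions that $V$ absorbs form a linear space containing the constants.

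Fix a date $t$ and a history $h$. Write $V=V_t(h,\cdot)$ and $v_m=V_{t+1}(h,m,\cdot)$. For $\rho\in\mathcal S_t$ with support $\Sigma$, let

$$E=\Big\{\theta\rho:\ \theta\in C(\Sigma),\ \int\theta\,\mathrm d\rho=0\Big\},$$

normed by $\|\theta\|_\infty$. A bounded Borel function that integrates to zero against all of $E$ is constant $\rho$-almost everywhere.

Let $\Omega$ be an open ball around $\rho$ in $\rho+E$, of radius less than one. We call $\Omega$ a *chart* if the optimal message $\gamma(p)$ is unique on it, and a *full chart* if also $\Sigma=\mathcal S_{t+1}$. In a regular protocol, every nonempty open set of beliefs contains a full chart. We apply Lemma 1 to charts after translating by $\rho$.

**Lemma 2** *On a chart, the following hold.*

(a) *$V$ is Gateaux differentiable, with $V'(p)e=\int v_{\gamma(p)}\,\mathrm de$, and $\gamma$ is constant on flat segments.*

(b) *If $M_t\subset\mathbb R^k$ or $\dim E\le k$, every $N(p)$ has codimension at most $k$.*

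(c) *If $V$ absorbs $\psi$, and $\psi$ is Gateaux differentiable on $\Omega$, then $\psi'$ is constant on the interior of each flat segment.*

(d) *If in addition the chart is full and $\psi'(p)e=\int\chi\,\mathrm de$ for a continuous $\chi$, then $v_{\gamma(p)}$ absorbs $\chi$.*

(e) *Suppose Lemma 1 applies, $\chi$ is bounded and Borel, and $e\mapsto\int\chi\,\mathrm de$ lies in $W$. Then $\chi$ agrees $\rho$-almost everywhere with an element of $\mathcal V_{t+1}-\mathcal V_{t+1}$. If $\chi$ is continuous, then $\int\chi\,\mathrm dp'=\int\chi\,\mathrm dp^*$ for every $p'\in\Delta(\Sigma)$ at which $\gamma(p^*)$ is optimal. If, moreover, the chart is full, then $v_{\gamma(p^*)}$ absorbs $\chi$.*

**Proof.** (a) The first claim is the envelope theorem. For the second, the affine function $p'\mapsto\int v_{\gamma(p)}\,\mathrm dp'$ lies below $V$ and touches it at the midpoint $p$ of the segment. It therefore equals $V$ on the segment.

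(b) Only the case $M_t\subset\mathbb R^k$ needs proof. The map $\gamma$ is continuous by Berge's theorem. By the Borsuk–Ulam theorem, every $(k+1)$-dimensional subspace contains a small $D\ne0$ with $\gamma(p+D)=\gamma(p-D)$. That message is available at $p$, so $2V(p)\ge V(p+D)+V(p-D)$, and $D\in K(p)$.

(c) The convex functions $V\pm\epsilon\psi$ sum to $2V$, so both are affine on the segment. A convex function has the same subgradients at all interior points of a segment on which it is affine. Apply this to $V+\epsilon\psi$ and to $V$.

(d) Let $v^\pm\in\mathcal V_{t+1}$ support $V\pm\epsilon\psi$ at $p$. By differentiability, $v^\pm-v_{\gamma(p)}\mp\epsilon\chi$ integrates to zero against $E$. It is continuous, hence constant.

(e) Put $v=v_{\gamma(p^*)}$ and $v^b=v_{\gamma(p_b)}$. By (a) and Lemma 1, $v^b-v-b\chi$ is constant $\rho$-almost everywhere, for small $b$ of either sign. If $\chi$ is continuous, it is constant on $\Sigma$. This proves the first and third claims. For the second, optimality at $p_b$ and at $p'$ gives $\int(v^b-v)\,\mathrm d(p_b-p')\ge0$, that is, $b\int\chi\,\mathrm d(p_b-p')\ge0$. Let $b\to0$ from both sides. ■

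### A.2 Proof of Theorem 1

Let $\kappa=1+\sum_td_t$ and $n_t=t(\kappa+1)$. Give the first component of $Y_t$ the Euclidean norm, and give $F_{s,t}(\cdot\,;p)$ the Sobolev norm $H^{n_t+\kappa}(A_{s,t})$. The set $A_{s,t}$ is a convex body of dimension less than $\kappa$. By the Sobolev embedding theorem, this norm dominates a multiple of the $C^{n_t}$ norm.

The map $Y_t$ is continuous and affine, so $M_t$ is compact and convex. Point evaluations separate the points of the Hilbert space. Their compositions with $Y_t$, together with the constants, span $W_t$. Hence $M_t$ has affine dimension $r_t$.

We choose the weights in increasing order of $t$. Suppose that, after every history, the outstanding bet has the form

$$g_t(z_t,\zeta)=c+\sum_{s<t}\Lambda_s\big[f_s(\cdot,z_t,\zeta)\big],\tag{5}$$

where $\Lambda_s$ is a continuous linear functional on $C^{n_t}(A_{s,t-1};\mathbb R^{d_s})$. Suppose also that $|c|$ and the norms of the $\Lambda_s$ are bounded uniformly over histories. An empty product of sets is a point. These properties hold at $t=0$.

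Put $\Gamma(a,p)=\mathbf E^p[g_t(a,\zeta_t)]$. Then $\nabla_a\Gamma(a,p)=\sum_s\Lambda_s[F_{s,t}(\cdot,a;p)]$. So $\delta$ depends on $\hat p$ only through $\hat y$, and there is a constant $C$, independent of the history, with

$$|\nabla_a\Gamma(a,p)-\nabla_a\Gamma(a,\hat p)|\le C\|Y_t(p)-Y_t(\hat p)\|,\qquad\|\nabla_a^2\Gamma(a,p)\|\le C.\tag{6}$$

Set $\lambda_t=1+2C$. Each term of (1) is a constant or a uniformly bounded functional of the $f_s(\cdot,\zeta)$, $s\le t$. These functionals involve derivatives of order at most $n_t+\kappa+1=n_{t+1}$. So (5) holds at date $t+1$.

The payoff is continuous. By induction, $g_t$ and its derivatives are jointly continuous in the history and in their arguments. Thus $\delta$ is continuous in $(h,\hat p)$. It is then continuous in $(h,\hat y)$, because a continuous surjection between compact metric spaces is a quotient map.

We now show by backward induction that

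$$V_t(h,p)=\mathbf E^p[g_t(Z_t,\zeta_t)]+\sum_{u=t}^T\lambda_u\mathbf E^p\|Y_u\|^2 ,$$

starting from $V_{T+1}=g_{T+1}$. Let $y=Y_t(p)$ and $z=Z_t(p)$. Apart from the terms with $u>t$, which no message affects, sending $\hat y$ is worth

$$\Gamma(\hat z,p)+\nabla_a\Gamma(\hat z,\hat p)\cdot(z-\hat z)+\lambda_t\big(\|y\|^2-\|y-\hat y\|^2\big).$$

At $\hat y=y$, this is $\Gamma(z,p)+\lambda_t\|y\|^2$. By Taylor's theorem and (6), any other message falls short by at least $(\lambda_t-\tfrac32C)\|y-\hat y\|^2\ge\|y-\hat y\|^2$. ■

### A.3 Proof of Theorem 2

Let $G_t$ be the space of functions of $(z_t,\zeta_t)$ spanned by the constants and the coordinates of $f_s(a,\cdot)$, for $s<t$ and $a\in A_{s,t-1}$. For $g\in G_t$, put

$$\Gamma_g(a,p)=\mathbf E^p[g(a,\zeta_t)],\qquad\psi_g(p)=\Gamma_g(Z_t(p),p).$$

At date $T+1$, let $\psi_g=g$. We use the following consequences of the definitions:

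- $\Gamma_g(a,p)=\int\psi_{g(a,\cdot)}\,\mathrm dp$ and $Z_t(p)=\int\psi_{f_t}\,\mathrm dp$, so both extend linearly to signed measures.
- $W_t$ is spanned by the constants, the coordinates of $Z_t$, and the functions $\partial_{a_i}\Gamma_g(a,\cdot)$.
- $G_{t+1}$ is spanned by the coordinates of $f_t$ and the functions $g(a,\cdot)$, with $g\in G_t$ and $a\in A_t$.

Call a date-$t$ history $h$ *ready* if $V_t(h,\cdot)$ absorbs $\psi_g$ for every $g\in G_t$. The empty history is ready, since $G_0$ contains only constants.

In Steps 1 and 2, fix a ready history and a chart. Assume either that the chart is full and $M_t\subset\mathbb R^k$, or that $\Sigma$ is finite as in part 2 and $k=\dim E$. Let $L$ be the linear part of $Z_t$ on $E$. It is onto, because no nontrivial combination of the coordinates of $\psi_{f_t}$ is constant on $\Sigma$.

*Step 1: Flat directions preserve the current sensitivity.* By Lemma 2(a), the message is constant on flat segments. The protocol elicits $Z_t$, so $L$ vanishes on every $N(p)$. With $z=Z_t(p)$,

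$$\psi_g'(p)e=\Gamma_g(z,e)+\nabla_a\Gamma_g(z,p)\cdot Le.\tag{7}$$

Let $D\in K(p)$. By Lemma 2(c), the expression (7) is the same at $p$ and at $p+D/2$, and so is $z$. Hence $\nabla_a\Gamma_g(z,D)\cdot Le=0$ for all $e$. Since $L$ is onto, $\nabla_a\Gamma_g(z,D)=0$.

In the notation of Lemma 1, with level sets of $L$ labeled by the value of $Z_t$, we have shown that $\partial_{a_i}\Gamma_g(a,\cdot)\in W(a)$.

*Step 2: The message reveals the closure.* By Lemma 2(b), Lemma 1 applies. The space $W$ contains the coordinates of $L$, and the functionals $\partial_{a_i}\Gamma_g(a,\cdot)$ for $a\in O$.

Suppose $e\in E$ is annihilated by $W$. The function $a\mapsto\partial_{a_i}\Gamma_g(a,e)$ is real analytic, since $g$ extends holomorphically to a neighborhood of its compact domain. It vanishes on $O$, hence on $A_t$. A finite-dimensional subspace of $E^*$ contains every functional that vanishes on its common kernel. So $W$ contains the linear part of every element of $W_t$.

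On a full chart, only the constants have zero linear part. Therefore $r_t\le\dim W\le k$. In both cases, every $w\in W_t$ has the form $\int\chi\,\mathrm dp$, with $\chi(q)=w(\delta_q)$ continuous. By Lemma 2(e), the message $\gamma(p^*)$ is optimal in $\Delta(\Sigma)$ only for beliefs $p'\sim_tp^*$.

*Step 3: The next history is ready.* Assume the chart is full and $M_t\subset\mathbb R^k$. Put $v=v_{\gamma(p^*)}$ and $z=Z_t(p^*)$. By Lemma 2(e), $v$ absorbs $\chi$ whenever $p\mapsto\int\chi\,\mathrm dp$ lies in $W_t$. In particular, it absorbs the coordinates of $\psi_{f_t}$.

The space $W_t$ is finite dimensional, hence closed. Integrating $\nabla_a\Gamma_g$ along a segment shows that $\Gamma_g(a,\cdot)-\Gamma_g(z,\cdot)\in W_t$. So $v$ absorbs $\psi_{g(a,\cdot)}-\psi_{g(z,\cdot)}$ for every $a\in A_t$.

Finally, by (7) and Lemma 2(d), $v$ absorbs

$$\psi_{g(z,\cdot)}+\nabla_a\Gamma_g(z,p^*)\cdot\psi_{f_t}.$$

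Together, these facts show that $v$ absorbs $\psi_{g'}$ for every $g'\in G_{t+1}$. Thus $(h,\gamma(p^*))$ is ready.

*Step 4: Genericity.* Full charts can be placed in any nonempty open set. Applying Step 3 at dates $0,\dots,t-1$ gives a dense set of $(p_0,\dots,p_{t-1})$ whose optimal messages are unique and form a ready history. Under the assumption of part 1, Step 2 then gives $k\ge r_t$, and the stated property on a dense set of $(p_0,\dots,p_t)$.

For each $n$, consider the sequences $(p_0,\dots,p_t)$ that admit successively optimal messages, and a belief $p'$ for which the last message is also optimal, with $\|Y_t(p')-Y_t(p_t)\|\ge1/n$. This set is closed, by compactness and continuity. It misses the dense set just found, so it is nowhere dense. This proves part 1.

For part 2, strictness ensures that every nonempty open subset of $\Delta(\Sigma)$ contains a chart with support $\Sigma$. Step 2 gives a dense set of $p$ with the stated property, and the same closed-set argument within $\Delta(\Sigma)$ makes it residual. ■

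### A.4 Proof of Corollary 2

The preceding proof uses elicitation at date $t$ only to show that $L$ vanishes on flat directions. At date 0, this holds by assumption. Consider a ready history at a date $t\ge1$, and a full chart.

If $r_t\ge2$, there are $g\in G_t$ and $e\in\ker L$ such that the analytic function $a\mapsto\Gamma_g(a,e)$ is not constant. By (7) and Lemma 2(c), $\Gamma_g(P_t(p),e)$ is constant on the interior of each flat segment. So $P_t$ is constant there, and Steps 1–3 apply.

If $r_t=1$, take any $p^*$ in the chart. Every value function absorbs $\psi_{f_t}=P_{t+1}$, because a multiple of $X$ can be added to any payoff. Since $W_t$ is spanned by $1$ and $P_t$, the first absorption claim in Step 3 holds without Lemma 1. The rest of Step 3 is unchanged.

In both cases, a ready history leads to a ready history. The result follows by induction. ■

### A.5 Proof of Proposition 1

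*Part 1.* Suppose $\psi=U^+-U^-$ with $U^\pm\in\mathcal V_1$, scaled so that $|\psi|\le1$. Let the expert choose $m\in[-1,1]$, pay $m^2/2$, and then play the two decision problems with stakes $1+m$ and $1-m$. The unique optimum is $m=\int\psi\,\mathrm dp_0$.

Conversely, assume that $\psi$ is not constant. Choose a full chart at date 0 such that $\psi$ is not $\rho$-almost everywhere constant, adding two small atoms to $\rho$ if necessary. Lemma 1 applies with $Le=\int\psi\,\mathrm de$. By Lemma 2(e), $\psi$ equals some $\chi\in\mathcal V_1-\mathcal V_1$, $\rho$-almost everywhere.

Given $q\in\mathcal S_1$, repeat the argument with $(1-\epsilon)\rho+\epsilon\delta_q$ for small $\epsilon$, and obtain $\chi'$. The continuous functions $\chi$ and $\chi'$ agree $\rho$-almost everywhere, hence everywhere. So $\psi(q)=\chi'(q)=\chi(q)$.

*Part 2.* Identify $\mathcal S_2$ with $[0,1]$, and let $\psi(p)=\int|q-P_1(p)|\,p(\mathrm dq)$. This function is continuous. By Lemma 2(e) at date 0, some $V_1(m_0,\cdot)$ absorbs $\psi$.

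After $m_0$, choose a full chart with atomless $\rho$, and let $L$ be the linear part of $P_1$. With $a=P_1(p)\in(0,1)$,

$$\psi'(p)e=\int|q-a|\,e(\mathrm dq)+Le\int\operatorname{sign}(a-q)\,p(\mathrm dq).$$

By Lemma 2(c), this is constant on the interior of flat segments. For distinct $a,a'\in(0,1)$, the function $|q-a|-|q-a'|$ is not affine. Taking $e\in\ker L$ therefore shows that $a$ is constant on flat segments. Taking $Le\ne0$ then gives $\int\operatorname{sign}(a-q)\,D(\mathrm dq)=0$ for all $D\in N(p)$.

By Lemma 1, the functions $\operatorname{sign}(a-\cdot)$, for $a$ in an open interval, span a finite-dimensional space modulo constants and $\rho$-null sets. This is impossible, because $\rho$ has full support. ■

## B Proofs of Section 4

### B.1 Proof of Theorem 3

After rescaling the questions by a common factor, we may assume that $A_t\subset(-1,1)^{d_t}$. Using cutoffs, extend each $f_t$ to a smooth function that is $2\pi$-periodic in every real argument. Let $\tilde f_t$ be the coordinates that define $\tilde Z_t$. Call a family of smooth periodic functions *bounded* if its derivatives of each order are uniformly bounded.

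We again keep an outstanding bet $g_t$, with $g_0=0$. Suppose the family $\mathcal G_t$ of possible bets at date $t$ is bounded. For $g\in\mathcal G_t$, put $\psi_g(p)=\mathbf E^p[g(Z_t(p),\zeta_t)]$.

*Step 1: A Fourier expansion.* Expand $g(z,\zeta)=\sum_j\alpha_j(z)\beta_j(\zeta)$. Each $\beta_j$ is the indicator of an outcome times a sine or cosine of an integer combination of $z_{t+1},\dots,z_T$. Let $\chi$ be smooth and $2\pi$-periodic, with $\chi(y)=y$ on $[-1,1]$. Then

$$\psi_g(p)=\sum_j\alpha_j(Z_t(p))\,\chi\big(\mathbf E^p[\beta_j]\big).$$

Expanding $\alpha_j$ and $\chi$ in Fourier series gives

$$\psi_g(p)=\sum_ic_i(g)\cos\ell_i(p),\qquad\ell_i(p)=\mathbf E^p[b_i(\zeta_t)],\qquad b_i=k\cdot f_t+n\beta_j+\omega .$$

Here $i=(j,k,n,\omega)$, where $k$ and $n$ are integer frequencies and $\omega\in\{0,\pi/2\}$. Let $|i|$ be the total size of the frequencies.

The coefficients $c_i(g)$ are linear in $g$. Since $\mathcal G_t$ is bounded, $\bar c_i=\sup_{g\in\mathcal G_t}|c_i(g)|$ decays faster than any power of $|i|$. For each order, the derivatives of $b_i$ grow at most polynomially in $|i|$.

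Choose $R_i\ge\sup|b_i|$ to be a positive multiple of $2\pi$, of polynomial growth. Integration by parts gives, for $|\ell|\le R_i$,

$$\int_{-R_i}^{R_i}(\ell-\tau)^+\cos\tau\,\mathrm d\tau=1-\cos\ell.\tag{8}$$

*Step 2: The offer.* Draw $i$ with a probability $\nu_i>0$ such that $1/\nu_i$ grows polynomially. Draw a price $\tau$ uniformly from $[-R_i,R_i]$. Offer the expert

$$\theta=\frac{2R_i}{\nu_i}\big(\bar c_i-c_i(g_t)\cos\tau\big)\ge0$$

units of the claim $b_i$ at the unit price $\tau$. Let $\iota=1$ if he accepts and $\iota=0$ otherwise, and let $\hat z$ be his announcement. Set

$$g_{t+1}(\zeta)=\sum_{i'}c_{i'}(g_t)+\iota\,\theta\,\big(b_i(\zeta)-\tau\big)+2\hat z\cdot\tilde f_t(\zeta)-|\hat z|^2 .$$

The rapid decay of $\bar c_i$ makes the family $\mathcal G_{t+1}$ bounded, so the construction continues. The final payoff is $g_{T+1}(X)$. At date 0, $\theta=0$ and no offer is needed.

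*Step 3: Incentives.* We claim that the value before the date-$t$ draw is $\psi_{g_t}(p)+J_t(p)$, where $J_t$ does not depend on the history. At date $T+1$, this holds with $J_{T+1}=0$. Given the claim at date $t+1$, the choice $(\iota,\hat z)$ is worth

$$\sum_{i'}c_{i'}(g_t)+\iota\,\theta\,(\ell_i(p)-\tau)+|\tilde Z_t(p)|^2-|\hat z-\tilde Z_t(p)|^2+\mathbf E^p[J_{t+1}].$$

This gives the stated cost of a false announcement. Maximize over $(\iota,\hat z)$, average over $(i,\tau)$, and use (8). The result is $\psi_{g_t}(p)+J_t(p)$, with

$$J_t(p)=\tfrac12\sum_i\bar c_i\,\big(\ell_i(p)+R_i\big)^2+|\tilde Z_t(p)|^2+\mathbf E^p[J_{t+1}].$$

This function does not depend on the history, which completes the induction. ■

### B.2 Proof of Proposition 2

*Part 1.* Suppose $M_t\subset\mathbb R^k$, with $1\le t<T$. The set $\mathcal S_{t+1}$ is infinite. Let $\bar p\in\mathcal S_t$ be uniform on $k+2$ of its points, and let $D$ range over a small $k$-dimensional sphere of signed measures on these points with total mass zero.

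Let $p_0^D$ be the belief under which nothing is learned before date $t$, and $p_t=\bar p\pm D$ with equal probabilities. Define $p_0^0$ in the same way with $D=0$. Since $p_0^D=p_0^{-D}$, the optimal history $h(D)$ before date $t$ is even in $D$. It is continuous by strictness.

Let $\gamma(h,p)$ be the optimal date-$t$ message. The map

$$D\mapsto\gamma(h(D),\bar p+D)-\gamma(h(D),\bar p-D)$$

is odd and continuous, so it has a zero by the Borsuk–Ulam theorem. At that zero, one message serves both signals. Hence $p_0^0$ obtains at least $V_0(p_0^D)$ by sending $h(D)$.

Convexity of $V_t$ gives $V_0(p_0^D)\ge V_0(p_0^0)$. So the distinct beliefs $p_0^D$ and $p_0^0$ have the same optimal date-0 message, a contradiction.

*Part 2.* Countably many date-$t$ questions, each belonging to a polynomial questionnaire, separate the points of $\mathcal S_t$. At date $T$, take the probabilities of the outcomes. If the claim holds at date $t+1$, then by the Stone–Weierstrass theorem the expectations of monomials in those questions separate the points of $\mathcal S_t$. Each monomial involves finitely many questionnaires, which can be merged. This proves the claim by induction.

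Let $Z_0^1,Z_0^2,\dots$ be the resulting date-0 questions. For each $n$, take the protocol of Theorem 3 in which only $Z_0^n$ is announced; that proof does not require the absence of redundant questions. Scale its payoffs into $[-1,1]$ by a factor $\epsilon_n>0$.

After the expert reports $\hat p_0$, draw $n$ publicly with probability $2^{-n}$. Run the $n$th protocol with the announcement $Z_0^n(\hat p_0)$. Every later message is binary, and the loss from the report is

$$\sum_n2^{-n}\epsilon_n\big|Z_0^n(\hat p_0)-Z_0^n(p_0)\big|^2,$$

which is positive unless $\hat p_0=p_0$. ■
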